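\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{\bf Three Opponents Suffice: Learning the Link Function in Extremely Sparse Comparison Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general pairwise comparison model of Han, Xu and Chen leaves the link function to the analyst, and they asked how it should be chosen from data. We show that the link can be learned on networks that are too sparse to estimate any single score. Let subjects with arbitrary bounded scores be placed at random on a connected graph of bounded degree. For a class of links containing the standard logit and probit models as well as infinite-dimensional families, the link and the score distribution can be estimated consistently if and only if the number of subjects with at least three opponents diverges. Neither cycles nor repeated comparisons are needed. For random graphs whose comparison rates are of one order but depend on the scores in an unknown way, we treat all continuous monotone links. There, $n^{1-o(1)}$ comparisons among $n$ subjects are necessary and sufficient, and each choice between two models has a sharp threshold $n^{1-1/\ell}$ with $\ell$ an integer. Counting small trees attains all these thresholds. In contrast, AIC and BIC can select a wrong link with probability tending to one at any bounded average degree.
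\end{abstract}

\section{Introduction}

Suppose that $n$ subjects carry latent scores $u_1,\dots,u_n$ and that some pairs of them are compared, as in a tennis season or a preference survey. In the general model of Han, Xu and Chen \cite{HXC}, the outcome $X_{ij}$ has law $f(\cdot\,;u_i-u_j)$ for a link function $f$. The logistic link gives the Bradley--Terry (BT) model and the probit link gives the Thurstone--Mosteller model. Other links allow ties or graded outcomes.

The estimation theory for these models takes $f$ as known. For log-concave links, the maximum likelihood estimator of the scores is uniformly consistent on random graphs whose degrees grow faster than $(\log n)^3$ \cite{HXC}, and it is asymptotically normal under a stronger condition \cite{HTX}. For the BT model, entrywise bounds are now available on general graphs \cite{Chen,HLX,YM}. These results need degrees of order $\log n$ or more.

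In applications $f$ is not known. Han, Xu and Chen compared three links on tennis data by AIC, BIC and cross-validation. They left open which method is best able to find the right model. They also asked for a treatment of global parameters, such as a home advantage, which amounts to choosing within a parametric family of links.

There are two reasons to doubt that the choice can be made when each subject has boundedly many comparisons. First, the scores are then incidental parameters \cite{NS}. In short binary panels such parameters can destroy identification outside the logit model \cite{Cham}. Second, sparse networks are often locally trees, and on a tree any binary link with full range reproduces any winning probabilities.

Earlier work does not overcome these obstacles. Tests of fit \cite{SU,MS,SD} attach a free score to each vertex, so for binary outcomes their power comes from cycles. Estimation with an unknown link has used many comparisons per pair \cite{OAD}, growing degrees \cite{Shah,Pan}, or covariates \cite{Song}. The closest work in aim is that of Cantwell and Moore \cite{CM}. They compare links on sparse networks through a Bethe approximation to the marginal likelihood, with a uniform prior on the scores and without a consistency theorem.

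We show that both obstacles disappear when the comparison graph is randomized. Our results are the following.

\begin{itemize}
\item On a connected graph of bounded degree with randomly placed subjects, the link and the score distribution can be learned exactly when the number of subjects with three or more opponents tends to infinity (Theorem \ref{thm:fixed}). The graph may be a tree. The result holds for \emph{observable} links. These include the BT, Thurstone--Mosteller, Rao--Kupper and Davidson models and all normal scale mixtures. For the other analytic links, five opponents per subject suffice when the score distribution has infinite support (Section \ref{sec:graph}).
\item In the random graph $G(n,p_n,q_n)$ of \cite{HXC} with $q_n/p_n$ bounded, every continuous monotone link can be learned from $n^{1-o(1)}$ comparisons, and in general from no fewer (Theorem \ref{thm:random}). The comparison rates may depend on the scores. For each pair of hypotheses, tree counts decide consistently whenever any method does.
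\item At every bounded average degree, AIC and BIC can be inconsistent (Theorem \ref{thm:aic}).
\end{itemize}

Several ideas come from elsewhere. Replacing incidental parameters by their distribution goes back to Kiefer and Wolfowitz \cite{KW}. Random placement on a fixed graph is the average-case design of \cite{Pan}, and subgraph counts were used as moments in \cite{BCL}. Identification from three conditionally independent views is central to \cite{AMR,HS}, and to \cite{AHL} for finite-state hidden Markov chains. In our problem the state is continuous and a comparison may reveal only one bit, so the completeness of the views has to be proved. We do this with a positive commutator argument, a device from spectral theory \cite{Put}. The construction of an isometry from subgraph counts also appears in \cite{GRS}. Finally, tree densities are known to determine a kernel only up to fractional isomorphism \cite{GR}. We show that monotonicity of the link prevents this from hiding anything about the scores.

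Section \ref{sec:setup} describes the setting and Section \ref{sec:main} states the main results. Section \ref{sec:ex} treats specific models, Section \ref{sec:graph} treats general graphs, and Section \ref{sec:disc} lists open questions. Longer proofs are in the appendices.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\Phi$ for the standard normal distribution function. Graphs are simple. A \emph{branch vertex} is a vertex of degree at least three. The image of a measure $\mu$ under a map $\psi$ is $\psi_\#\mu$, and $W_1$ is the Wasserstein distance.

\section{Problem setup}\label{sec:setup}

\subsection{Pairwise comparisons}

Let $A=-A\subset\R$ be a finite set of outcomes. Continuous outcomes are discussed in Section \ref{sec:cont}.

\begin{defn}
A \emph{link} is a function $f:A\times\R\to(0,1]$, continuous in its second argument, such that $\sum_xf(x;y)=1$, $f(x;y)=f(-x;-y)$, and
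\[
m_f(y):=\sum_{x\in A}\sign(x)f(x;y)
\]
is strictly increasing.
\end{defn}

The function $m_f$ is odd. Every valid, strictly log-concave function on a finite outcome set in the sense of \cite{HXC} is a link. We do not assume log-concavity. Given the graph and the scores, the outcomes $X_{ij}=-X_{ji}$ on different edges are independent with laws $f(\cdot\,;u_i-u_j)$.

Fix $M>0$. The scores $u_1,\dots,u_n\in[0,M]$ are deterministic and may change with $n$. We assume that their empirical distribution $\mu_n$ converges weakly to some $\mu$, which always holds along subsequences. The true link belongs to a set $\F$ of candidates that is compact for uniform convergence on $A\times[-M,M]$. Links that agree on this set are identified. A finite $\F$ corresponds to model selection, and an infinite one to parametric or nonparametric estimation.

A \emph{model} is a pair $(g,\nu)$ of a link and a probability measure on $[0,M]$. Let $\Theta$ be the compact set of models with $g\in\F$, metrized by the uniform distance plus $W_1$. The location and scale of the scores cannot be learned, so we work up to the following relation.

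\begin{defn}
Models $(f,\mu)$ and $(g,\nu)$ are \emph{equivalent} if there is a map $\psi:\supp\mu\to[0,M]$ with $\psi_\#\mu=\nu$ and
\begin{equation}\label{eq:equiv}
g(x;\psi(a)-\psi(b))=f(x;a-b)\qquad\text{for all }x\in A,\ a,b\in\supp\mu .
\end{equation}
The set of models in $\Theta$ equivalent to $(f,\mu)$ is denoted by $[f,\mu]$.
\end{defn}

With i.i.d.\ scores, equivalent models give the same data on every graph, however often each pair is compared. Thus $[f,\mu]$ is the most that can be learned.

\begin{prop}\label{prop:equiv}
The map $\psi$ is an increasing homeomorphism onto $\supp\nu$, and $g(\cdot\,;0)=f(\cdot\,;0)$. If $\supp\mu$ is an interval of length $L>0$, then $\psi$ is affine, so there is $c>0$ with $g(x;cy)=f(x;y)$ for $|y|\le L$.
\end{prop}

\begin{proof}
By \eqref{eq:equiv}, $\psi(a)-\psi(b)=m_g^{-1}(m_f(a-b))$. Hence $\psi$ is continuous and strictly increasing, and its increments depend only on $a-b$. On an interval this forces $\psi$ to be affine. Taking $a=b$ gives $g(\cdot\,;0)=f(\cdot\,;0)$.
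\end{proof}

An estimator $(\hat f,\hat\mu)\in\Theta$ is \emph{consistent} if
\[
\Delta_n:=\dist\big((\hat f,\hat\mu),[f,\mu]\big)\to0\quad\text{in probability}
\]
for every $f\in\F$ and every score sequence as above. For finite $\F$, the selected link then fits exactly, in the sense of \eqref{eq:equiv}, with probability tending to one.

\subsection{Comparison graphs}

We consider two designs.

\medskip\noindent
\textbf{Design I (fixed graph).} A deterministic graph $G_n$ on $n$ vertices is given. The subjects are assigned to its vertices by a uniformly random bijection, as in a tournament draw.

\medskip\noindent
\textbf{Design II (random graph).} Each pair $\{i,j\}$ is compared independently with probability $p_{ij,n}\in[\rho q_n,q_n]$, where $\rho\in(0,1]$ is fixed and $q_n\in(0,1]$. The bounds are known. The rates $p_{ij,n}$ are unknown and may depend on the scores in any way. Consistency is required for all such rates.

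\medskip
Design II is the graph $G(n,\rho q_n,q_n)$ of \cite{HXC}. Its expected number of comparisons is of order $n^2q_n$.

\section{Main results}\label{sec:main}

\subsection{The tree-count estimator}

A \emph{pattern} $T$ is a finite tree with an outcome $x_{ij}=-x_{ji}$ written on each edge. A \emph{population} is a triple $(f,u,\kappa)$ consisting of a link, a measurable map $u:[0,1]\to[0,M]$, and a symmetric measurable kernel $\kappa:[0,1]^2\to[\rho,1]$. Its model is $(f,u_\#\mathrm{Leb})$. The \emph{density} of $T$ in the population is
\begin{equation}\label{eq:density}
t(T)=\int\prod_{\{i,j\}\in E(T)}\kappa(z_i,z_j)\,f\big(x_{ij};u(z_i)-u(z_j)\big)\prod_{i\in V(T)}dz_i .
\end{equation}
In Design I we set $\rho=1$. Then $\kappa\equiv1$, the densities depend only on the model, and we write $t_{f,\mu}$.

In Design II we use all patterns. If $T$ has $\ell$ edges, count the injections $V(T)\to[n]$ that send each edge to an observed comparison with the prescribed outcome. Let $\hat t(T)$ be this count divided by $n(nq_n)^\ell$.

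In Design I we use only patterns on forks. The \emph{$k$-fork} is a path with $2k$ edges together with one pendant edge at its midpoint. For each $k$, fix a largest family of vertex-disjoint copies of the $k$-fork in $G_n$, not necessarily induced. Let $\hat t(T)$ be the fraction of these copies that show $T$, or zero if there are no copies.

In either design, list the patterns in use as $T_1,T_2,\dots$ and put
\[
\|t-t'\|=\sum_{j\ge1}2^{-j}\min\{1,|t(T_j)-t'(T_j)|\}.
\]
The \emph{tree-count estimator} is the model of a population that minimizes $\|t-\hat t\|$ among populations with link in $\F$. A minimizer exists by Lemma \ref{lem:compact}.

\subsection{Fixed graphs}

For a model $(f,\mu)$, define operators on $L^2(\mu)$ by
\[
(K_xh)(a)=\int f(x;a-b)h(b)\,\mu(db),\qquad x\in A .
\]
The \emph{path function} $K_{x_1}\cdots K_{x_k}1$, evaluated at $a$, is the probability of the outcomes $x_1,\dots,x_k$ along a path that starts at a subject with score $a$. The case $k=0$ gives the constant $1$.

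\begin{defn}
A link is \emph{observable} if, for every probability measure $\mu$ on $[0,M]$, the path functions span a dense subspace of $L^2(\mu)$.
\end{defn}

Section \ref{sec:ex} verifies this property for the standard models.

\begin{thm}[three opponents]\label{thm:fixed}
In Design I, let $G_n$ be connected with degrees at most a constant $D$, and let $B_n$ be its number of branch vertices.
\begin{enumerate}
\item[(i)] If $B_n\to\infty$ and all links in $\F$ are observable, then the tree-count estimator is consistent. More precisely, for each $\varepsilon>0$ there is $c=c(\varepsilon,D,M,\F,f,\mu)>0$ such that $\PP(\Delta_n>\varepsilon)\le e^{-cB_n}$ for all large $n$.
\item[(ii)] If $B_n\not\to\infty$, then no estimator is consistent, even for the link alone and even when $\F$ consists only of the BT and Thurstone--Mosteller links.
\end{enumerate}
\end{thm}

\begin{proof}
Given in Appendix \ref{app:fixed}.
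\end{proof}

At the centre of a fork, the two long arms act as test functions of the centre's score. The pendant edge multiplies by an increasing function of that score. The data therefore give the matrix of a multiplication operator, and diagonalizing it recovers the model.

\begin{remark}
Large components matter more than large degrees. Consider disjoint round-robin leagues of any fixed size, with binary outcomes and i.i.d.\ scores uniform on $[0,M]$. The law of one league is a point of some $\R^r$ and depends continuously on the link. The mixtures of $r+2$ probit links with different scales form a simplex of dimension $r+1$, which has no continuous injection into $\R^r$. So two such mixtures give the same data, although their models are not equivalent by Proposition \ref{prop:equiv}. These links are observable, so any sequence of connected $3$-regular graphs separates them.
\end{remark}

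\subsection{Random graphs}

In Design II the links need no further assumption.

\begin{thm}[sharp thresholds]\label{thm:random}
Consider Design II.
\begin{enumerate}
\item[(i)] The tree-count estimator is consistent for every compact $\F$ if
\begin{equation}\label{eq:sparse}
n(nq_n)^\ell\to\infty\quad\text{for every }\ell\ge1,\qquad\text{that is,}\qquad n^2q_n\ge n^{1-o(1)} .
\end{equation}
\item[(ii)] Let $H_0,H_1\subset\Theta$ be nonempty compact sets such that no model in $H_0$ is equivalent to a model in $H_1$. There is an integer $\ell=\ell(H_0,H_1,\rho)\ge1$ with the following property. A consistent test of $(f,\mu)\in H_0$ against $(f,\mu)\in H_1$ exists if and only if
\[
n^2q_n/n^{1-1/\ell}\to\infty .
\]
In that case, the counts of patterns with at most $\ell$ edges provide one.
\item[(iii)] If \eqref{eq:sparse} fails, there are two binary links, smooth and strictly log-concave on $[-M,M]$, between which no rule selects consistently.
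\end{enumerate}
\end{thm}

\begin{proof}
Given in Appendix \ref{app:random}.
\end{proof}

Condition \eqref{eq:sparse} allows $nq_n=1/\log n$, for example. Almost all subjects are then never compared, and with high probability the graph is a forest.

\subsection{Information criteria}

For two fully specified links, AIC and BIC both prefer the one with the larger supremum of the likelihood over the scores in $\R^n$. The Davidson link with parameter $\theta>0$ assigns to $x=1,0,-1$ probabilities proportional to $e^y,\theta e^{y/2},1$.

\begin{thm}[failure of AIC and BIC]\label{thm:aic}
Let $d\ge1$. Consider any graphs whose number of edges diverges and whose non-isolated vertices have average degree at most $d$. Let the data follow the Davidson model with $\theta=2$, with any scores in an interval of length $1/d$. With probability tending to one, AIC and BIC prefer the Davidson link with $\theta'=2\exp(1/(20d^2))$ to the true link.
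\end{thm}

\begin{proof}
Given in Appendix \ref{app:aic}.
\end{proof}

The two links differ at $y=0$, so the preferred one does not fit, by Proposition \ref{prop:equiv}. On a forest the failure needs no condition on the scores. There the supremum of the likelihood is $(\theta/(\theta+2))^{\#\text{ties}}$, which favours the larger $\theta$ as soon as one tie occurs.

\section{Examples}\label{sec:ex}

\begin{prop}[observability]\label{prop:obs}
A link $f$ is observable under either of the following conditions.
\begin{enumerate}
\item[(a)] $m_f(y)=\int(2\Phi(y/\sigma)-1)\,\lambda(d\sigma)$ for a nonzero finite measure $\lambda$ on $(0,\infty)$.
\item[(b)] Some complex linear combination of the functions $f(x;\cdot)$ equals $1/(1+\gamma e^{\alpha y})$, where $\alpha>0$ and $\gamma\in\mathbb C\setminus(-\infty,0]$.
\end{enumerate}
\end{prop}

\begin{proof}
Given in Appendix \ref{app:obs}.
\end{proof}

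In this section we assume either Design I with $G_n$ connected, of bounded degree and $B_n\to\infty$, or Design II with \eqref{eq:sparse}. The corollaries follow from Theorems \ref{thm:fixed} and \ref{thm:random} and Propositions \ref{prop:equiv} and \ref{prop:obs}.

\subsection{Binary outcomes}

The BT link satisfies (b) with $\alpha=\gamma=1$. Condition (a) holds when $f(1;\cdot)$ is the distribution function of a normal scale mixture, such as the normal, Student, Cauchy or Laplace law. It continues to hold if a fixed fraction of the outcomes, less than one, is replaced by coin tosses.

\begin{cor}[unknown noise distribution]
Fix $0<\sigma_0<\sigma_1$. Let $\F$ consist of the links $f(1;y)=\int\Phi(y/\sigma)\lambda(d\sigma)$, where $\lambda$ is any probability measure on $[\sigma_0,\sigma_1]$, together with the BT link. If $\supp\mu$ is an interval of length $L>0$, then the link on $[-L,L]$ and the score distribution are estimated consistently, up to an affine change of the scores.
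\end{cor}

\subsection{Multiple outcomes}

In a cumulative logit model the lowest outcome has probability $1/(1+\theta e^y)$, so (b) holds. This covers the Rao--Kupper model and the model CLM4 of \cite{HXC}.

In an adjacent-categories logit model the probabilities are $c_jz^j/P(z)$ for $0\le j\le r$, where $z=e^{y/r}$, $c_j>0$ and $P(z)=\sum_jc_jz^j$. Any root $z_0$ of $P$ lies outside $[0,\infty)$. Since $P(z)/(z-z_0)$ is a polynomial of degree $r-1$, the function $1/(z-z_0)$ is a linear combination of the probabilities. So (b) holds with $\gamma=-1/z_0$. This covers the Davidson model and ACLM4.

A home advantage can be included when the venue is decided by a fair coin. Record a home win as $2$ and an away win as $1$, with $f(2;y)=\frac12(1+e^{-y-\theta})^{-1}$ and $f(1;y)=\frac12(1+e^{-y+\theta})^{-1}$. Again (b) holds. In each of the five one-parameter families just named, $f(\cdot\,;0)$ determines $\theta$.

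\begin{cor}[global parameters]
In the Rao--Kupper, Davidson, CLM4, ACLM4 and home advantage models, with $\theta$ in a compact interval of admissible values, the tree-count estimator of $\theta$ is consistent for every $\mu$.
\end{cor}

\subsection{Continuous outcomes}\label{sec:cont}

Continuous outcomes can be grouped into finitely many intervals, placed symmetrically and with a cut at zero. Our results then apply to the grouped model. For the paired cardinal model $X_{ij}\sim\mathcal N(u_i-u_j,\sigma^2)$, every such grouping has $m_f(y)=2\Phi(y/\sigma)-1$ and is observable by (a).

\section{Comparison graph structure}\label{sec:graph}

Some restriction on the links is needed in Theorem \ref{thm:fixed}(i). Appendix \ref{app:random} constructs, for every $D$, two inequivalent models that agree on all forests with degrees at most $D$. Slightly richer graphs allow weaker restrictions.

Start again from a path with $2k$ edges. The \emph{$k$-cross} has two pendant edges at the midpoint. The \emph{$k$-comb} has one pendant edge at every interior vertex. The tree-count estimator can be based on either shape in place of forks.

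\begin{defn}
A graph sequence is \emph{rich} in forks, crosses or combs if, for every $k$, the largest number $N_{n,k}$ of vertex-disjoint copies in $G_n$ of the $k$-th tree of that shape tends to infinity.
\end{defn}

Call a link \emph{analytic} if each $f(x;\cdot)$ is real-analytic on $\R$.

\begin{thm}[general graphs]\label{thm:general}
In Design I, suppose that one of the following holds.
\begin{enumerate}
\item[(a)] The graphs are rich in forks, and all links in $\F$ are observable.
\item[(b)] The graphs are rich in crosses, and the true link is observable.
\item[(c)] The graphs are rich in combs, all links in $\F$ are analytic, and $\supp\mu$ is infinite.
\end{enumerate}
Base the estimator on the corresponding shape. Then for each $\varepsilon>0$ there are $k$ and $c>0$, not depending on the graphs, such that $\PP(\Delta_n>\varepsilon)\le e^{-cN_{n,k}}$ for all large $n$.
\end{thm}

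\begin{cor}[test of fit]\label{cor:fit}
Let $\F$ be a compact set of observable links, and let the graphs in Design I be rich in crosses. There is a test whose rejection probability tends to zero if $f\in\F$, and tends to one for every link $f$ such that $(f,\mu)$ is equivalent to no model in $\Theta$.
\end{cor}

\begin{proof}
Both results are proved in Appendix \ref{app:general}.
\end{proof}

Richness requires no bound on the degrees. When the degrees are bounded, it follows from simple conditions.

\begin{prop}\label{prop:graphs}
Let $G_n$ be connected with degrees at most $D$, where $D\ge3$.
\begin{enumerate}
\item[(a)] $G_n$ contains at least $B_nD^{-3k-4}-1$ vertex-disjoint $k$-forks.
\item[(b)] If all degrees are at least $4$, the sequence is rich in crosses.
\item[(c)] The sequence is rich in combs if all degrees are at least $5$. The same holds if all degrees are at least $3$ and there are no cycles of length $3$ or $4$.
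\end{enumerate}
\end{prop}

\begin{proof}
Given in Appendix \ref{app:fixed}.
\end{proof}

For instance, on any connected $4$-regular graphs with a random draw, the BT model can be tested consistently against all links.

\section{Discussion}\label{sec:disc}

Learning the scores and learning the model place different demands on a network. Uniform estimation of the scores needs growing degrees. Learning the model needs randomization and branching, and it can be done without cycles.

Our thresholds concern consistency. The constants come from compactness and may be small when the candidates are close, so the theorems give no sample sizes for a given data set. We have not found rates of convergence for infinite $\F$, nor bounded the cost of the minimization. It would be useful to know the integer $\ell$ in natural cases, and whether a global parameter can be estimated at rate $n^{-1/2}$ on $3$-regular graphs for links other than the logit. Comparisons among more than two subjects also remain to be treated.

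\appendix
\section*{Appendices}

\section{Minimum distance estimation}

Let $\mathcal S$ be the set of triples $(g,\nu,t)$ such that some population has model $(g,\nu)\in\Theta$ and density vector $t$. Density vectors carry the product topology.

\begin{lem}\label{lem:compact}
The set $\mathcal S$ is compact.
\end{lem}

\begin{proof}
We use the Aldous--Hoover theorem in the following form \cite[Theorem 7.22 and Lemma 7.35]{Kal}. Let $(Y_{ij})_{i,j\ge1}$ be a symmetric, jointly exchangeable real array whose restrictions to disjoint index sets are independent. Then it has the law of an array with $Y_{ii}=u(\xi_i)$ and $Y_{ij}=F(\xi_i,\xi_j,\xi_{\{i,j\}})$ for $i\ne j$. Here the $\xi$'s are independent and uniform on $[0,1]$, and $F$ is symmetric in its first two arguments.

Given populations $(g_r,u_r,\kappa_r)$, form the arrays $Y_{ii}=u_r(\xi_i)$ and $Y_{ij}=\kappa_r(\xi_i,\xi_j)$. Their entries are bounded. Along a subsequence they converge in law and $g_r\to g\in\F$. The limit array satisfies the hypotheses above. Put $\kappa(z,z')=\int_0^1F(z,z',s)\,ds$. After changes on null sets, $(g,u,\kappa)$ is a population.

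The density of $T$ in the $r$-th population is $\E\prod_{\{i,j\}\in E(T)}Y_{ij}\,g_r(x_{ij};Y_{ii}-Y_{jj})$. It converges to the same expression for $g$ and the limit array. Integrating out the variables $\xi_{\{i,j\}}$ gives \eqref{eq:density} for $(g,u,\kappa)$. The laws of $Y_{11}$ converge as well.
\end{proof}

Say that the patterns in use \emph{identify} $(f,\mu)$ if the following holds: whenever $(f,\mu,t)$ and $(g,\nu,t')$ lie in $\mathcal S$ and $\|t-t'\|=0$, the two models are equivalent.

\begin{lem}\label{lem:md}
Suppose that the patterns in use identify $(f,\mu)$. For each $\varepsilon>0$ there is $\eta>0$ such that $\Delta_n\le\varepsilon$ whenever some $(f,\mu',t)\in\mathcal S$ satisfies $W_1(\mu',\mu)<\eta$ and $\|\hat t-t\|<\eta$.
\end{lem}

\begin{proof}
The minimizer $(\hat f,\hat\mu,t')$ satisfies $\|t'-t\|\le2\|\hat t-t\|$. If the claim failed, Lemma \ref{lem:compact} would give, as $\eta\to0$, limit points $(f,\mu,t)$ and $(g,\nu,t')$ in $\mathcal S$ with $\|t-t'\|=0$ and $\dist((g,\nu),[f,\mu])\ge\varepsilon$. This contradicts identification.
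\end{proof}

\section{Proof of Theorem \ref{thm:general} and Corollary \ref{cor:fit}}\label{app:general}

The symmetry of $f$ gives $K_x^*=K_{-x}$. Hence, if a closed subspace of $L^2(\mu)$ is invariant under all $K_x$, so is its orthogonal complement. Put
\[
K=\sum_x\sign(x)K_x,\qquad \tau(a)=(K1)(a)=\int m_f(a-b)\,\mu(db).
\]
The operator $K$ is compact and skew-adjoint. The function $\tau$ is continuous and strictly increasing, so polynomials in $\tau$ are dense in $C(\supp\mu)$. Primes will mark the objects attached to a second model $(g,\nu)$.

\begin{lem}\label{lem:rigid}
Let $U:L^2(\mu)\to L^2(\nu)$ be a linear isometry such that $U1=1$, $UK_x=K'_xU$ for all $x$, and $U(\tau h)=\tau'Uh$ for all $h$. Then $(f,\mu)$ and $(g,\nu)$ are equivalent.
\end{lem}

\begin{proof}
We have $UP(\tau)=P(\tau')$ for every polynomial $P$. Taking inner products with $1$ gives $\tau_\#\mu=\tau'_\#\nu$. So $\psi=(\tau')^{-1}\circ\tau$ maps $\supp\mu$ onto $\supp\nu$, and $\psi_\#\mu=\nu$. For polynomials $P_1,P_2$, the identity $\langle P_1(\tau),K_xP_2(\tau)\rangle=\langle P_1(\tau'),K_x'P_2(\tau')\rangle$ reads
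\[
\iint P_1(\tau(a))P_2(\tau(b))\big[f(x;a-b)-g(x;\psi(a)-\psi(b))\big]\,\mu(da)\mu(db)=0 .
\]
The bracket is continuous, so it vanishes on $(\supp\mu)^2$.
\end{proof}

A \emph{comb function} is obtained from $1$ by finitely many operations $h\mapsto K_xh$ and $h\mapsto K_x(\tau h)$.

\begin{lem}\label{lem:comb}
If $f$ is analytic and $\supp\mu$ is infinite, the comb functions span a dense subspace of $L^2(\mu)$.
\end{lem}

\begin{proof}
We first show that $K$ is injective. If $Kh=0$, the analytic function $m_f*(h\mu)$ vanishes on the infinite bounded set $\supp\mu$, and hence on $\R$. So the convolution of $h\mu$ with the derivative of $m_f$ is zero. This derivative is nonnegative and has a finite positive integral, so its Fourier transform is nonzero near the origin. The Fourier transform of $h\mu$ therefore vanishes near the origin. It is entire, so $h=0$.

Let $V$ be the closed span of the comb functions. Both $V$ and $V^\perp$ are invariant under all $K_x$, and $K(\tau h)\in V$ for $h\in V$. For such $h$, write $\tau h=h_1+h_2$ with $h_1\in V$ and $h_2\in V^\perp$. Then
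\[
Kh_2=K(\tau h)-Kh_1\in V\cap V^\perp ,
\]
so $h_2=0$. Thus $\tau V\subset V$, and $V$ contains every polynomial in $\tau$.
\end{proof}

\begin{lem}[identification]\label{lem:id}
Two models $(f,\mu)$ and $(g,\nu)$, with $\kappa\equiv1$, are equivalent in each of the following cases.
\begin{enumerate}
\item[(a)] Their densities agree on all forks, and $f,g$ are observable.
\item[(b)] Their densities agree on all crosses, and $f$ is observable.
\item[(c)] Their densities agree on all combs, $f,g$ are analytic, and $\supp\mu$ is infinite.
\end{enumerate}
\end{lem}

\begin{proof}
Summing over the outcome on an edge deletes that edge. So the densities also agree on all subtrees of the given shapes.

Use path functions in cases (a) and (b), and comb functions in case (c). For such a function $h$, let $h'$ be given by the same operations in the second model. For two such functions, $\langle h_1,h_2\rangle$ and $\langle h_1,\tau h_2\rangle$ are linear combinations of densities on subtrees of the shape, with coefficients that do not depend on the model. Indeed, $h_1$ and $h_2$ describe the two arms at the midpoint, and each factor $\tau$ describes a pendant edge.

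Therefore $h\mapsto h'$ extends to an isometry $U$ from the closed span $V$ of these functions onto the closed span $V'$ of their counterparts. It satisfies $U1=1$, $UK_x=K_x'U$ and
\begin{equation}\label{eq:compress}
\langle Uh_1,\tau'Uh_2\rangle=\langle h_1,\tau h_2\rangle\qquad(h_1,h_2\in V).
\end{equation}

In case (a), $V=L^2(\mu)$ and $V'=L^2(\nu)$. In case (c), Lemma \ref{lem:comb} gives $V=L^2(\mu)$. Then $V'$ is infinite-dimensional, so $\supp\nu$ is infinite and $V'=L^2(\nu)$ too. In both cases $U$ is unitary, and \eqref{eq:compress} gives $\tau'Uh=U(\tau h)$.

In case (b), $V=L^2(\mu)$, and the second pendant edge gives $\|\tau'Uh\|^2=\|\tau h\|^2$ for all $h$. Applying \eqref{eq:compress} with $h_1=\tau h$ and $h_2=h$, we get
\[
\|\tau'Uh-U(\tau h)\|^2=\|\tau h\|^2-2\|\tau h\|^2+\|\tau h\|^2=0 .
\]
Lemma \ref{lem:rigid} now applies in all three cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
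Let $T$ be a pattern on the $k$-th tree of the shape. Let $v$ be its number of vertices and $N=N_{n,k}\ge1$. We claim that for $s>0$,
\begin{equation}\label{eq:conc}
\PP\big(|\hat t(T)-t_{f,\mu_n}(T)|>2s+v^2/n\big)\le4e^{-Ns^2/(8v)} .
\end{equation}
Given the draw, $\hat t(T)$ is an average of $N$ independent indicators, so Hoeffding's inequality controls its deviation from the conditional mean. Next, reveal one at a time the subjects placed on the $Nv$ vertices of the copies. Exchanging two subjects affects at most two copies. So the martingale differences of the conditional mean are bounded by $2/N$, and Azuma's inequality applies. Finally, sampling $v$ subjects with and without replacement gives laws within $v^2/n$ in total variation. This proves \eqref{eq:conc}.

By Lemma \ref{lem:id}, the patterns identify $(f,\mu)$. Take $\eta$ from Lemma \ref{lem:md}, and choose $J$ with $2^{-J}<\eta/2$. Choose $k$ so that $T_1,\dots,T_J$ lie on the first $k$ trees of the shape. Note that $N_{n,k}$ is nonincreasing in $k$. By \eqref{eq:conc} with $s=\eta/8$ and a union bound, $\|\hat t-t_{f,\mu_n}\|<\eta$ with probability at least $1-e^{-cN_{n,k}}$ for large $n$. Since $\mu_n\to\mu$, Lemma \ref{lem:md} completes the proof.
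\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fit}]
By \eqref{eq:conc}, there are positive numbers $\delta_n\to0$, depending only on the graphs and the list of patterns, with $\E\|\hat t-t_{f,\mu_n}\|\le\delta_n$ for all links and scores. Reject when $\min_{(g,\nu)\in\Theta}\|\hat t-t_{g,\nu}\|>\sqrt{\delta_n}$. If $f\in\F$, this has probability at most $\sqrt{\delta_n}$. Under the alternative, apply Lemma \ref{lem:id}(b) with the two models exchanged. By compactness, $\min_{(g,\nu)\in\Theta}\|t_{f,\mu}-t_{g,\nu}\|>0$. Since $\|\hat t-t_{f,\mu}\|\to0$ in probability, the test rejects with probability tending to one.
\end{proof}

\section{Proof of Proposition \ref{prop:obs}}\label{app:obs}

Fix $\mu$ and work in complex $L^2(\mu)$. Let $W$ be the orthogonal complement of the path functions. The projection $\Pi$ onto $W$ commutes with every $K_x$, and $\Pi1=0$. We must show that $W=\{0\}$.

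\medskip\noindent
\emph{Condition (a).} Start from
\[
2\Phi(y/\sigma)-1=\frac2\pi\int_0^\infty\frac{\sin\omega y}{\omega}\,e^{-\sigma^2\omega^2/2}\,d\omega .
\]
Multiply by $y$, integrate by parts in $\omega$, and then integrate in $\sigma$. This gives
\begin{equation}\label{eq:cnd}
y\,m_f(y)=\int_0^\infty(1-\cos\omega y)\,w(\omega)\,d\omega,\qquad
w(\omega)=\frac2\pi\int(\sigma^2+\omega^{-2})e^{-\sigma^2\omega^2/2}\lambda(d\sigma)>0 .
\end{equation}

Suppose that $W\ne\{0\}$. The restriction of $K$ to $W$ is compact and skew-adjoint. So it has an eigenvector $h\ne0$ whose eigenvalue is imaginary or zero. Let $Q$ be multiplication by the score $a$. Since $\langle Qh,h\rangle$ is real,
\[
\langle h,(QK-KQ)h\rangle=2\operatorname{Re}\langle Qh,Kh\rangle=0 .
\]
On the other hand, $QK-KQ$ has kernel $(a-b)m_f(a-b)$, and $\int h\,d\mu=0$. By \eqref{eq:cnd},
\[
\langle h,(QK-KQ)h\rangle=-\int_0^\infty\Big(\Big|\int h(a)\cos\omega a\,\mu(da)\Big|^2+\Big|\int h(a)\sin\omega a\,\mu(da)\Big|^2\Big)w(\omega)\,d\omega .
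\]
Hence the Fourier transform of $h\mu$ vanishes, which contradicts $h\ne0$.

\medskip\noindent
\emph{Condition (b).} Let $C$ be the linear combination of the $K_x$ with kernel $e^{\alpha b}/(e^{\alpha b}+\gamma e^{\alpha a})$. Let $\Lambda$ be multiplication by $e^{\alpha a}$. The operator $\gamma\Lambda C+C\Lambda$ has kernel $e^{\alpha b}$, so its range consists of constants. Let $R=\Pi\Lambda|_W$ and $C_W=C|_W$. Since $\Pi$ commutes with $C$ and annihilates constants,
\[
\gamma RC_W+C_WR=0 .
\]
Rosenblum's theorem \cite{Ros} states that if bounded operators $S_1,S_2$ have disjoint spectra, then $S_1X=XS_2$ implies $X=0$. The spectrum of $R$ lies in $[1,e^{\alpha M}]$, so $\gamma R$ and $-R$ have disjoint spectra. Hence $C_W=0$.

For $h\in W$, it follows that
\[
S(s)=\int\frac{e^{\alpha b}h(b)}{e^{\alpha b}+\gamma s}\,\mu(db)
\]
vanishes at $s=e^{\alpha a}$ for every $a\in\supp\mu$. Suppose the support has $r<\infty$ points. Then $S$ is a rational function with $r$ zeros and a numerator of degree less than $r$, so $S\equiv0$. Suppose instead that the support is infinite. The function $S$ is holomorphic off the segment $-\gamma^{-1}[1,e^{\alpha M}]$, and its zeros accumulate off that segment. So again $S\equiv0$. Expanding at infinity gives $\int e^{j\alpha b}h(b)\,\mu(db)=0$ for all $j\ge1$. Therefore $h=0$. \qed

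\section{Proof of Proposition \ref{prop:graphs} and Theorem \ref{thm:fixed}}\label{app:fixed}

\begin{proof}[Proof of Proposition \ref{prop:graphs}]
A ball of radius $r$ has at most $D^{r+1}$ vertices, and a shortest path has no chords.

(a) Fix a breadth-first search tree. Call a vertex \emph{shallow} if its depth is less than $k$, and \emph{tall} if it has a descendant $k$ levels below it. There are at most $D^k$ shallow vertices. Call a branch vertex \emph{good} if it is tall and not shallow. A good vertex is the midpoint of a shortest path with $2k$ edges and has a neighbour off that path. So it is the centre of a $k$-fork. Let $\Gamma$ be the number of good vertices.

If the root is not tall, then $n\le D^k$ and there is nothing to prove. Otherwise the tall vertices form a rooted subtree $\mathcal T$. A tall vertex with at least two children in the search tree is good or shallow. Hence $\mathcal T$ has at most $1+D(\Gamma+D^k)$ leaves. Let $Z$ consist of the good vertices, the shallow vertices and the leaves of $\mathcal T$. Then $|Z|\le(D+2)(\Gamma+D^k)$.

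Every tall branch vertex lies in $Z$. Consider a vertex that is not tall. Its nearest tall ancestor is within distance $k$ and has a child that is not tall. This ancestor is a leaf of $\mathcal T$ or has at least two children, so it lies in $Z$. Consequently
\[
B_n\le D^{k+1}(D+2)(\Gamma+D^k).
\]
A greedy choice gives at least $\Gamma D^{-2k-1}$ good vertices at mutual distances greater than $2k$, and their forks are disjoint. The claim follows because $D+2\le D^2$.

(b), (c) If $n>D^{2k+1}$, a shortest path with $2k$ edges starts at every vertex. If all degrees are at least $4$, its midpoint has two neighbours off the path, which gives a cross.

A vertex off a shortest path is adjacent to at most three of its vertices. If all degrees are at least $5$, each interior vertex has at least three neighbours off the path. Hall's theorem then provides distinct pendant vertices, which gives a comb. If there are no cycles of length $3$ or $4$, a vertex off the path is adjacent to at most one of its vertices, and degree $3$ suffices.

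Each copy lies within distance $2k$ of its starting vertex. A greedy choice of starting vertices gives at least $nD^{-4k-1}$ disjoint copies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Part (i) follows from Theorem \ref{thm:general}(a) and Proposition \ref{prop:graphs}(a). For part (ii), we construct a BT model and a Thurstone--Mosteller model that agree on all paths.

Take a binary link and write $m=m_f$. Let $\mu$ put masses $w,1-2w,w$ on $-a,0,a$. For small $a$, a translation moves these points into $[0,M]$. An orthonormal basis of $L^2(\mu)$ is
\[
e_0=1,\qquad e_1(b)=\frac{\sign b}{\sqrt{2w}},\qquad e_2(b)=\frac{\mathbf 1\{b\ne0\}-2w}{\sqrt{2w(1-2w)}} .
\]
The operator $K$ is skew-adjoint and exchanges even and odd functions. Its matrix is therefore determined by
\begin{align*}
\beta_1&=\langle e_1,Ke_0\rangle=\sqrt{2w}\,\big[(1-2w)m(a)+w\,m(2a)\big],\\
\beta_2&=\langle e_2,Ke_1\rangle=w\sqrt{1-2w}\,\big[2m(a)-m(2a)\big].
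\end{align*}
We have $K_{\pm1}=(\Pi_0\pm K)/2$, where $\Pi_0$ projects onto $e_0$. So, for i.i.d.\ scores, the probabilities $\langle1,K_{x_1}\cdots K_{x_k}1\rangle$ of the outcomes on a path depend only on $(\beta_1,\beta_2)$.

Both links satisfy $m(y)=sy-c(sy)^3+O(y^5)$ for some $s>0$. The constant is $c=1/3$ for BT and $c=\pi/12$ for Thurstone--Mosteller. Thus
\begin{equation}\label{eq:cubic}
2m(a)-m(2a)=(6c+o(1))\,m(a)^3\qquad(a\to0).
\end{equation}
For small $\beta>0$ and $w\in[1/8,3/8]$, the equation $\beta_1=\beta$ determines $a$ as a continuous function of $w$. With this choice, uniformly in $w$,
\[
\beta_2/\beta^3\to3c\sqrt{(1-2w)/(2w)}\qquad(\beta\to0).
\]
For Thurstone--Mosteller with $w=1/4$ the limit is $\pi/4$. For BT it is $\sqrt3$ at $w=1/8$ and $1/\sqrt3$ at $w=3/8$. By the intermediate value theorem, for small $\beta$ some BT model has the same $(\beta_1,\beta_2)$ as this Thurstone--Mosteller model.

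Neither of these models is equivalent to a model with the other link. Indeed, an equivalence sends three equally spaced scores to three equally spaced scores, and it preserves both $m(a)$ and $m(2a)$. For small $\beta$ this contradicts \eqref{eq:cubic}, since the two values of $c$ differ.

Now let $B_n\le B$ along a subsequence, and draw i.i.d.\ scores from either model. Their empirical distributions converge almost surely. By bounded convergence, a consistent rule would select the correct link with probability tending to one in both experiments.

Delete all edges at branch vertices, or one edge if $G_n$ is a cycle. This removes at most $DB+1$ edges and leaves a disjoint union of paths. On these paths the two experiments have the same law. Let $\zeta>0$ be a lower bound for both links on $[-M,M]$. Given the outcomes on the paths, every configuration on the deleted edges has probability at least $\zeta^{DB+1}$ in both experiments. So the two error probabilities of any rule sum to at least $\zeta^{DB+1}$, a contradiction.
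\end{proof}

\section{Proof of Theorem \ref{thm:random}}\label{app:random}

\begin{lem}\label{lem:trees}
If two populations have the same density for every pattern, then their models are equivalent.
\end{lem}

\begin{proof}
Consider a population $(f,u,\kappa)$ and write $m=m_f$. For a rooted pattern $T$, let $h_T(z)$ be the integral \eqref{eq:density} with the root variable fixed at $z$. These functions form a countable family that contains $1$. It is closed under products, which glue trees at their roots. It is also closed under the operations
\begin{equation}\label{eq:grow}
h\mapsto\int\kappa(\cdot,z')f\big(x;u(\cdot)-u(z')\big)h(z')\,dz' .
\end{equation}
Let $\mathbf h(z)=(h_T(z))_T\in[0,1]^{\mathbb N}$, and let $\mathcal G$ be the $\sigma$-field generated by $\mathbf h$.

\emph{Step 1: $u$ agrees almost everywhere with a $\mathcal G$-measurable function.} Summing \eqref{eq:grow} over $x$ shows that $\int\kappa(\cdot,z')h_T(z')\,dz'$ is $\mathcal G$-measurable. By the monotone class theorem, so is $\int\kappa(\cdot,z')\varphi(\cdot,z')\,dz'$ for every bounded $\mathcal G\otimes\mathcal G$-measurable $\varphi$. Let $\bar u=\E[u\mid\mathcal G]$, and put
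\[
\Psi(z,z')=m\big(u(z)-u(z')\big)-m\big(\bar u(z)-\bar u(z')\big).
\]
The function $\int\kappa(\cdot,z')\Psi(\cdot,z')\,dz'$ is $\mathcal G$-measurable. For the first term of $\Psi$ this follows from \eqref{eq:grow} with $h=1$, and for the second it follows from the preceding remark.

The residual $r=u-\bar u$ is orthogonal to all bounded $\mathcal G$-measurable functions. Since $\kappa$ is symmetric and $\Psi$ is antisymmetric,
\[
\iint\kappa(z,z')\Psi(z,z')\big(r(z)-r(z')\big)\,dz\,dz'=2\int r(z)\int\kappa(z,z')\Psi(z,z')\,dz'\,dz=0 .
\]
The two arguments of $m$ in $\Psi$ differ by $r(z)-r(z')$. As $m$ is strictly increasing and $\kappa\ge\rho$, the integrand on the left is positive unless $r(z)=r(z')$, in which case it is zero. So $r$ is almost everywhere constant, and its mean is zero. Thus $u=U(\mathbf h)$ almost everywhere, for a measurable $U$ with values in $[0,M]$.

\emph{Step 2: comparing two populations.} Let $\chi$ be the law of $\mathbf h$. Let $\Gamma_x$ be the image of the measure $\kappa(z,z')f(x;u(z)-u(z'))\,dz\,dz'$ under $(z,z')\mapsto(\mathbf h(z),\mathbf h(z'))$. All moments of $\chi$ and $\Gamma_x$ are pattern densities. So these measures are the same for the second population $(g,u',\kappa')$.

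Put $\Gamma=\sum_x\Gamma_x$, so that $\Gamma\ge\rho\,\chi\otimes\chi$. By Step 1, $d\Gamma_x/d\Gamma$ equals $f(x;U(s)-U(s'))$. The second population gives the same derivative with $g$ and $U'$. Hence
\[
f\big(x;U(s)-U(s')\big)=g\big(x;U'(s)-U'(s')\big)\qquad\text{for }\chi\otimes\chi\text{-almost all }(s,s').
\]
Let $\Sigma\subset[0,M]^2$ be the support of the law of $(U,U')$ under $\chi$. By continuity, $f(x;a-b)=g(x;a'-b')$ whenever $(a,a'),(b,b')\in\Sigma$. If $a=b$, then $m_g(a'-b')=0$, so $a'=b'$. Thus $\Sigma$ is the graph of a map $\psi$ on the support of the first score distribution, and $\psi$ is the required equivalence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Divide $[0,1]$ into $n$ equal intervals. Let $u$ equal $u_i$ on the $i$-th interval. Let $\kappa$ equal $p_{ij,n}/q_n$ on the off-diagonal blocks and $1$ on the diagonal blocks. This population has model $(f,\mu_n)$. Denote its density vector by $t_n$.

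For a pattern $T$ with $\ell$ edges, $\E\hat t(T)=t_n(T)+O(1/n)$. Two injections give independent indicators unless their images share an edge. There are $O(n^{2\ell+2-v})$ pairs of injections sharing exactly $v$ vertices, and such a pair shares at most $v-1$ edges. Both copies are then present with probability at most $q_n^{2\ell-v+1}$. Therefore
\begin{equation}\label{eq:var}
\operatorname{Var}\hat t(T)\le C_T\sum_{j=1}^{\ell}\frac1{n(nq_n)^j}\le\frac{C_T\,\ell}{\min\{n,\,n(nq_n)^\ell\}} .
\end{equation}

(i) Under \eqref{eq:sparse}, $\|\hat t-t_n\|\to0$ in probability. Apply Lemmas \ref{lem:trees} and \ref{lem:md}.

(ii) Let $\mathcal S_i$ be the set of density vectors of populations with model in $H_i$. These two sets are compact by Lemma \ref{lem:compact} and disjoint by Lemma \ref{lem:trees}. So their projections onto some finite set of coordinates are disjoint. Let $\ell$ be the least integer for which their projections onto the patterns with at most $\ell$ edges are disjoint. The stated condition is equivalent to $n(nq_n)^\ell\to\infty$.

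Suppose that it holds. Choose the hypothesis whose projection is nearer to that of $\hat t$. If $(f,\mu)\in H_i$, then all limit points of $t_n$ lie in $\mathcal S_i$, by Lemma \ref{lem:compact}. So the test is consistent by \eqref{eq:var}.

Conversely, suppose that $n(nq_n)^\ell$ is bounded along a subsequence. By the minimality of $\ell$, there are two populations, one for each hypothesis, whose densities agree on all patterns with fewer than $\ell$ edges. For either of them, take independent uniform $z_i$, and set $u_i=u(z_i)$ and $p_{ij,n}=q_n\kappa(z_i,z_j)$. A consistent test would separate the two resulting experiments with probability tending to one.

Generate the data as follows. First draw $G^*\sim G(n,q_n)$, independently of the $z_i$. Then give each edge $\{i,j\}$ of $G^*$ the mark $x$ with probability $\kappa(z_i,z_j)f(x;u_i-u_j)$, and erase it otherwise. Let $\Omega_n$ be the event that $G^*$ is a forest whose components have fewer than $\ell$ edges. Write each erasure probability as $1-\sum_x\kappa f(x;\cdot)$ and expand. On $\Omega_n$, the probability of any marking given $G^*$ becomes a polynomial in densities of patterns with fewer than $\ell$ edges. So it is the same in both experiments.

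It remains to bound $\PP(\Omega_n)$ from below. The complete graph contains at most $C_\ell n^{\ell+1}$ trees with $\ell$ edges. Decreasing events in a product space are positively correlated, by Harris's inequality. So $G^*$ contains none of these trees with probability at least $(1-q_n^\ell)^{C_\ell n^{\ell+1}}$, which is bounded away from zero along the subsequence. There also $nq_n\to0$, so $G^*$ has a cycle with probability $o(1)$. Hence $\PP(\Omega_n)$ is bounded away from zero, and no test is consistent.

(iii) Choose $k$ such that $n(nq_n)^k$ is bounded along a subsequence. Let $\mu$ be the law of the average of $k$ independent uniform variables on $[0,M]$, and let $\omega=2\pi k/M$. The characteristic function of $\mu$ has a zero of order $k$ at $\omega$. Hence
\begin{equation}\label{eq:kill}
\int\sin\big(\omega(a-b)\big)P(b)\,\mu(db)=0\qquad\text{for all }a\text{ and all polynomials }P\text{ of degree less than }k .
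\end{equation}
For $x=\pm1$ and $|y|\le M$, put
\[
f_0(x;y)=\frac12+\frac{xy}{4M},\qquad f_1(x;y)=f_0(x;y)+\epsilon x\sin\omega y .
\]
For small $\epsilon>0$, both are smooth and strictly log-concave on $[-M,M]$, and both extend to links. The first is affine on $[-M,M]$ and the second is affine on no subinterval. By Proposition \ref{prop:equiv}, $(f_i,\mu)$ is equivalent to no model with link $f_{1-i}$.

Take $\kappa\equiv1$ and a tree with degrees at most $k$, rooted at a leaf. Integrate out the vertices, starting with those farthest from the root. By induction, each vertex other than the root receives a product of at most $k-1$ affine functions from its children. By \eqref{eq:kill}, it passes the same affine function to its parent under $f_0$ and $f_1$. So the two models have equal densities on all such trees.

In particular, the integer $\ell$ of part (ii) for $H_i=\{(f_i,\mu)\}$ exceeds $k$. Then $n(nq_n)^\ell$ is also bounded along the subsequence, and part (ii) rules out consistent selection.
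\end{proof}

\section{Proof of Theorem \ref{thm:aic}}\label{app:aic}

For $\theta=2$ we have $m(y)=\tanh(y/4)$, $f(0;y)=(1-m(y)^2)/2$ and $\partial_y\log f(x;y)=(x-m(y))/2$. Let $N$ be the number of edges and $N_0$ the number of ties, and put $S_i=\sum_jX_{ij}$. Write $l_\theta(v)$ for the log-likelihood at $v\in\R^n$.

The function $l_2$ is bounded above and has a Lipschitz gradient. So its gradient tends to zero along any maximizing sequence. Pass to a subsequence along which $m(v_i-v_j)$ converges on every edge, say to $m_{ij}$. Then $\sum_jm_{ij}=S_i$ for all $i$.

Put $s=1/(20d^2)$, so that $\theta'=2e^s$. For every $v$,
\[
l_{\theta'}(v)-l_2(v)=sN_0-\sum_{\{i,j\}\in E}\log\big(1+(e^s-1)f(0;v_i-v_j)\big).
\]
Use $\log(1+z)\le z$ and $e^s-1\le s(1+s)$, and take the limit along the subsequence. This gives
\begin{equation}\label{eq:gain}
\sup l_{\theta'}-\sup l_2\ge s\Big[N_0-\frac{1+s}2\Big(N-\sum_{\{i,j\}\in E}m_{ij}^2\Big)\Big].
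\end{equation}

At the true scores $|m|\le1/(4d)$. So with probability tending to one, $N_0\ge N\big(\frac12-\frac1{32d^2}\big)-o(N)$. Moreover, each outcome has probability at most $1/2$, so $\PP(S_i\ne0)\ge1/2$ for every non-isolated vertex. There are at least $2N/d$ such vertices, and one outcome affects only two of the $S_i$. By the bounded differences inequality, at least $0.8N/d$ of the $S_i$ are nonzero with probability tending to one. On this event
\[
\sum_{\{i,j\}\in E}|m_{ij}|\ge\frac12\sum_i|S_i|\ge\frac{0.4N}{d},
\qquad\text{and hence}\qquad
\sum_{\{i,j\}\in E}m_{ij}^2\ge\frac{0.16N}{d^2}
\]
by the Cauchy--Schwarz inequality. The right side of \eqref{eq:gain} is then at least
\[
\frac{sN}{d^2}\Big(0.08-\frac1{32}-\frac1{40}-o(1)\Big),
\]
which is positive for large $n$. \qed

\begin{thebibliography}{99}\small

\bibitem{AHL} G. Alexandrovich, H. Holzmann and A. Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. \emph{Biometrika} 103, 2016.

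\bibitem{AMR} E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 2009.

\bibitem{BCL} P. Bickel, A. Chen and E. Levina. The method of moments and degree distributions for network models. \emph{Ann. Statist.} 39, 2011.

\bibitem{CM} G. Cantwell and C. Moore. Belief propagation for permutations, rankings, and partial orders. arXiv:2110.00513, 2021.

\bibitem{Cham} G. Chamberlain. Binary response models for panel data: identification and information. \emph{Econometrica} 78, 2010.

\bibitem{Chen} Y. Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821, 2023.

\bibitem{GR} J. Greb\'{\i}k and I. Rocha. Fractional isomorphism of graphons. \emph{Combinatorica} 42, 2022.

\bibitem{GRS} M. Grohe, G. Rattan and T. Seppelt. Homomorphism tensors and linear equations. \emph{ICALP}, 2022.

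\bibitem{HLX} R. Han, Y. Luo and Y. Xu. Bradley--Terry model under general comparison graphs. arXiv:2610.06237, 2026.

\bibitem{HTX} R. Han, W. Tang and Y. Xu. Statistical inference for pairwise comparison models. arXiv:2401.08463, 2024.

\bibitem{HXC} R. Han, Y. Xu and K. Chen. A general pairwise comparison model for extremely sparse networks. \emph{J. Amer. Statist. Assoc.} 118, 2023. arXiv:2002.08853.

\bibitem{HS} Y. Hu and S. Schennach. Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 2008.

\bibitem{Kal} O. Kallenberg. \emph{Probabilistic Symmetries and Invariance Principles}. Springer, 2005.

\bibitem{KW} J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 1956.

\bibitem{MS} A. Makur and J. Singh. Minimax hypothesis testing for the Bradley--Terry--Luce model. Preprint, 2024.

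\bibitem{NS} J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1948.

\bibitem{OAD} I. Oliveira, N. Ailon and O. Davidov. A new and flexible approach to the analysis of paired comparison data. \emph{J. Mach. Learn. Res.} 19, 2018.

\bibitem{Pan} A. Pananjady, C. Mao, V. Muthukumar, M. Wainwright and T. Courtade. Worst-case versus average-case design for estimation from partial pairwise comparisons. \emph{Ann. Statist.} 48, 2020.

\bibitem{Put} C. Putnam. \emph{Commutation Properties of Hilbert Space Operators and Related Topics}. Springer, 1967.

\bibitem{Ros} M. Rosenblum. On the operator equation $BX-XA=Q$. \emph{Duke Math. J.} 23, 1956.

\bibitem{SU} A. Seshadri and J. Ugander. Fundamental limits of testing the independence of irrelevant alternatives in discrete choice. \emph{ACM Conference on Economics and Computation}, 2019.

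\bibitem{Shah} N. Shah, S. Balakrishnan, A. Guntuboyina and M. Wainwright. Stochastically transitive models for pairwise comparisons: statistical and computational issues. \emph{IEEE Trans. Inform. Theory} 63, 2017.

\bibitem{SD} R. Singh and O. Davidov. Testing for lack of fit in paired comparison data. arXiv:2604.00426, 2026.

\bibitem{Song} H. Song, L. Qu, T. Yan and Y. Chen. Semiparametric analysis for paired comparisons with covariates. arXiv:2603.29333, 2026.

\bibitem{YM} Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

\end{thebibliography}
\end{document}
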